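\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bfseries Theorem}[section]
\newtheorem{lemma}{\bfseries Lemma}[section]
\newtheorem{assumption}{\bfseries Assumption}[section]
\newtheorem{definition}{\bfseries Definition}[section]
\newtheorem{proposition}{\bfseries Proposition}[section]
\allowdisplaybreaks

\title{\LARGE \bf Noncomputable Limits of Q-Value Iteration\\ in General-Sum Stackelberg Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stackelberg Q-value iteration need not converge in a general-sum Markov game, and its failure is usually pictured as a limit cycle. This paper shows that its long-run behavior can be beyond the reach of any algorithm. For every rational discount factor $\gamma\in(0,1)$, we construct a finite two-player turn-based game with rational data in which no limit point of the iteration is computable, whatever the initialization and tie-breaking. This game has deterministic Markov equilibria, but none is stationary, periodic, or even computable. The construction also determines how far finite-time analysis can go. Under the $\epsilon$-relaxed best response condition of Jeong and Lee, the smallest residual in a computable error bound is exactly $\gamma\epsilon/(1-\gamma)$, even for games in which the iteration converges globally. Without such a condition, no algorithm approximates the Q-function of a deterministic Markov equilibrium with a better worst-case guarantee than the one-step reward does.
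\end{abstract}

\section{INTRODUCTION}
Value iteration underlies much of reinforcement learning. In Markov decision processes and zero-sum Markov games it is a contraction~\cite{shapley}, so its limit can be computed to any accuracy in a known number of steps. In general-sum games, convergence proofs require strong conditions on the iterates~\cite{bowling,hu}.

Zinkevich, Greenwald, and Littman~\cite{zgl} showed that value iteration can cycle in turn-based games. They interpreted the cycles as periodic equilibria and found such equilibria in nearly all of their random instances. Time dependence is thus a natural substitute for randomization. Randomized stationary equilibria are PPAD-hard to find~\cite{dgz,jms}. They are nevertheless computable: for two-player turn-based games with rational data, an exact rational one can be found in PPAD~\cite{hn}.

For leader--follower interactions, Jeong and Lee~\cite{jl} modeled Q-value iteration with deterministic policies as an affine switching system. Under an $\epsilon$-relaxed best response condition, they bounded its error by $(6\gamma^k+3\epsilon)/(1-\gamma)$. They described nonconvergence in terms of periodic orbits, and proposed tighter bounds and more general guarantees as future work. The theory of piecewise contractions supports the periodic picture. Asymptotic periodicity is generic in several families~\cite{gp,jain}, and a contracted rotation with algebraic parameters has a rational rotation number~\cite{ln}. One might therefore expect every game with rational data to have a deterministic periodic equilibrium.

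In this paper, we show that such a game may have no computable deterministic Markov equilibrium at all. Our contributions are the following. (i) We construct a single finite game, with two actions per player, in which every deterministic Markov equilibrium and every limit point of Stackelberg Q-value iteration is noncomputable. We also identify exactly which oracles compute an equilibrium (Theorem~\ref{main}). (ii) We show that $\gamma\epsilon/(1-\gamma)$ is the optimal residual in the setting of~\cite{jl}, and that global convergence is undecidable (Theorem~\ref{finite}). (iii) We show that the obstruction persists at constant accuracy: no algorithm improves on the trivial error $\gamma/(1-\gamma)$ (Theorem~\ref{approx}).

Earlier noncomputability results for games concern infinite action sets~\cite{jones}, best responses to a prescribed program~\cite{nz}, or equilibria subject to payoff constraints~\cite{uw}. Here the game is finite and discounted, and any deterministic Markov equilibrium is accepted. In dynamics, stability of piecewise affine systems is undecidable~\cite{blondel}, and computable maps can have noncomputable attractors~\cite{rs}. The difficulty specific to our problem is that every branch is a contraction. A machine simulated in the Q-values fades geometrically, and leaves only ties in the limit. We instead force an infinite hierarchy of periodic patterns that continually refresh themselves. This follows the spirit of the hierarchical constructions of Hooper~\cite{hooper} and Myers~\cite{myers}, and the patterns are Toeplitz words~\cite{jk}.

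\section{PRELIMINARIES AND PROBLEM FORMULATION}
\textbf{Stackelberg Markov games and learning dynamics.}
A game has finite state and action sets ${\cal S},{\cal A},{\cal B}$, a transition kernel $P$, rewards $r^1,r^2$ in $[-1,1]$, and a discount factor $\gamma\in(0,1)$. It is \emph{rational} if all these numbers are rational. Player 1, the leader, chooses $a$. Player 2, the follower, sees $a$ and chooses $b$. The game is \emph{turn-based} if, at each state, at most one player's action affects rewards and transitions.

A decision rule $\pi=(a(\cdot),b(\cdot,\cdot))$ is \emph{greedy} for $Q=(Q^1,Q^2)$ if
\begin{align*}
b(s,a)&\in\arg\max_{b'}Q^2(s,a,b'),\\
a(s)&\in\arg\max_{a'}Q^1(s,a',b(s,a')).
\end{align*}
Stackelberg Q-value iteration selects a greedy rule $\pi_k=(a_k,b_k)$ for $Q_k$ and sets
\begin{equation}\label{vi}
\begin{aligned}
V^i_k(s)&=Q^i_k(s,a_k(s),b_k(s,a_k(s))),\\
Q^i_{k+1}&=r^i+\gamma PV^i_k .
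\end{aligned}
\end{equation}
Ties may be broken arbitrarily. An \emph{orbit} is a sequence $(Q_k,\pi_k)$ of this kind, indexed by an interval of integers.

A deterministic Markov policy specifies a decision rule for each stage $0,1,2,\ldots$ of play. We call it an \emph{equilibrium} if, at every stage, its rule is greedy for the Q-functions generated by the later rules. This is the feedback Stackelberg concept~\cite{basar}, and its stationary case defines $Q_*$ in~\cite{jl}. In turn-based games it amounts to subgame-perfect equilibrium in pure Markov strategies.

Play and iteration run in opposite directions, so we give stage $n$ the index $k=-n$. For given rules, \eqref{vi} has exactly one bounded solution on $k\le0$. Hence equilibria are precisely the bounded orbits $(\bar Q_k,\bar\pi_k)_{k\le0}$. We call $\bar Q_0$ the Q-function of the equilibrium. The following is a standard limiting argument; see~\cite{fl}.

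\begin{lemma}\label{limit}
Every orbit $(Q_k,\pi_k)_{k\ge0}$ is bounded. Each limit point of $(Q_k)$ is the Q-function of an equilibrium all of whose terms $\bar Q_k$ are limit points. In particular, equilibria exist.
\end{lemma}
\begin{proof}
Boundedness follows from $\|Q_{k+1}\|_\infty\le1+\gamma\|Q_k\|_\infty$. Let $Q_{k_n}$ converge, with $k_n\to\infty$. Along a diagonal subsequence, $Q_{k_n+k}$ converges and $\pi_{k_n+k}$ is eventually constant for every $k\le0$. Both~\eqref{vi} and the greedy inequalities pass to the limit.
\end{proof}

\vspace{0.2cm}
\textbf{Switching system.}
We use affine switching systems whose mode is selected by polynomial sign tests.

\begin{definition}
A \emph{test system} with $h$ tests and gain $\rho<1$ consists of rational polynomials $T_1,\ldots,T_h$ and a recursion with rational coefficients
\[
x_{t+1}=A_{\sigma_t}x_t+f_{\sigma_t},\qquad \sigma_t\in\{0,1\}^h,
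\]
where every row of $[A_\sigma\ f_\sigma]$ has $\ell_1$-norm at most $\rho$. The mode $\sigma_t$ must be \emph{admissible} at $x_t$: its $j$th bit is $1$ if $T_j(x_t)>0$, is $0$ if $T_j(x_t)<0$, and is arbitrary otherwise. A \emph{run} is a bounded trajectory indexed by all $t\le t_0$, for some $t_0$.
\end{definition}

By contraction, a left-infinite sequence of modes determines a unique bounded solution, and its entries lie in $[-1,1]$.

\vspace{0.2cm}
\textbf{Problem formulation.}
We ask whether the limits in Lemma~\ref{limit} can be computed, and how accurately the iterates can be bounded. Theorem~\ref{finite} uses the condition of~\cite{jl}.

\begin{assumption}[$\epsilon$-relaxed best response]\label{eps}
For each $k\ge0$ and $s$, the greedy actions $a=a_k(s)$ and $b=b_k(s,a)$ satisfy
\begin{align*}
Q^1_k(s,a,b)&\le\min_{b'}Q^1_k(s,a,b')+\epsilon,\\
Q^2_k(s,a,b)&\le\min_{a'}Q^2_k(s,a',b)+\epsilon .
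\end{align*}
The same holds for a stationary equilibrium with Q-function $Q_*$.
\end{assumption}

A real vector is \emph{computable} if an algorithm approximates it to any requested accuracy. A policy is computable if an algorithm outputs its rule at any requested stage. For $\beta\in\{0,1\}$, let $W_\beta$ be the set of $e\in\mathbb N=\{0,1,\ldots\}$ such that Turing machine $e$ halts on input $e$ with output $\beta$. A \emph{separator} is a bit sequence $(\beta_e)$ with $\beta_e=\beta$ for all $e\in W_\beta$ and both $\beta$. By diagonalization, no separator is computable. In particular, $W_0$ is undecidable.

The Davis--Putnam--Robinson--Matiyasevich theorem~\cite{mat} gives integer polynomials $\Pi_0,\Pi_1$ in $J$ variables such that
\begin{equation}\label{dprm}
e\in W_\beta\iff\exists z\in\mathbb N^J:\ z_1=e,\ \Pi_\beta(z)=0 .
\end{equation}

\section{SWITCHING SYSTEMS AS STACKELBERG GAMES}
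This section realizes every test system of small gain as a game. First, the usual monomial lift makes the tests affine. Let $y(x)$ list, with both signs, all nonconstant monomials in $x$ up to the largest degree of a test.

\begin{lemma}[Linearization]\label{lift}
There are rational matrices $\tilde A_\sigma\ge0$ and vectors $\tilde f_\sigma$ such that
\[
y(A_\sigma x+f_\sigma)=\tilde A_\sigma y(x)+\tilde f_\sigma ,
\]
and each row of $[\tilde A_\sigma\ \tilde f_\sigma]$ has $\ell_1$-norm at most $\rho$. Each $T_j(x)$ is a positive multiple of $\alpha_j^Ty(x)+\delta_j$, where $\alpha_j\ge0$ and $\|\alpha_j\|_1+|\delta_j|\le1$. Every run of this lifted system is the image under $y$ of a run of the original one.
\end{lemma}
\begin{proof}
The $\ell_1$-norm of the coefficients of a polynomial is submultiplicative. A monomial of degree $n\ge1$ in $A_\sigma x+f_\sigma$ therefore has norm at most $\rho^n\le\rho$. Move each negative coefficient to the copy of the monomial with the opposite sign, and rescale the tests. Given a lifted run, let $(x_t)$ be the bounded solution with the same modes. By uniqueness, the run equals $(y(x_t))$.
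\end{proof}

Fix a rational $\gamma$, put $\mu=(\gamma/8)^h$, and suppose that
\begin{equation}\label{gain}
\rho\le\gamma\mu .
\end{equation}
We define a turn-based game with ${\cal A}={\cal B}=\{0,1\}$. As in~\cite{dgz,hn}, a player reads the other's decision through a continuation value. Unspecified rewards are zero, and unassigned probability goes to an absorbing sink. A move of \emph{duration} $n$ passes through its own chain of $n-1$ intermediate states. Below, $i$ ranges over the coordinates of $y$.

\begin{enumerate}
\item At a \emph{tree state} $(i,\omega)$, where $\omega$ is a binary word of length $j-1<h$, the follower chooses $b$. Play moves to $(i,\omega b)$ with probability $1/8$. If $b=0$, it moves to $\tau_j$ with probability $1/2$. If $b=1$, the follower receives $\gamma/4$.
\item At a \emph{leaf} $(i,\sigma)$, $\sigma\in\{0,1\}^h$, the leader receives $\tilde f_{\sigma,i}/\mu$. Play moves to the root $(i',\emptyset)$ with probability $\tilde A_{\sigma,ii'}/(\gamma\mu)$.
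\item At a \emph{test state} $\tau_j$, the leader chooses $a$. If $a=0$, the follower receives $1$. If $a=1$, the leader receives $\gamma^{h+1-j}\delta_j/8$, and play moves to $(i,\emptyset)$ with probability $\alpha_{ji}/8$ and duration $h+1-j$.
\end{enumerate}

By~\eqref{gain}, these probabilities and rewards are valid. Let ${\cal D}$ be the set of $Q$ that vanish at the sink and satisfy $|Q^1|\le1$ and $0\le Q^2\le1$. Inspection of the three cases shows that~\eqref{vi} preserves ${\cal D}$ under any decision rule. Since $0\in{\cal D}$, truncating the horizon shows that every equilibrium lies in ${\cal D}$.

\begin{proposition}\label{embed}
Consider an orbit in ${\cal D}$ and put $Y_k=(V^1_k(i,\emptyset))_i$. Let $\sigma_j$ be the leader's action at $\tau_j$ at index $k+h+1-j$. Then $\sigma$ is admissible at $Y_k$, and
\[
Y_{k+h+1}=\tilde A_\sigma Y_k+\tilde f_\sigma .
\]
Thus, in an equilibrium, $(Y_{k+t(h+1)})_{t\le0}$ is the lift of a run for every $k\le0$.
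\end{proposition}
\begin{proof}
At the stated index, the leader's two actions at $\tau_j$ are worth $0$ and $\gamma^{h+1-j}(\alpha_j^TY_k+\delta_j)/8$. This proves admissibility. Moreover, at that index,
\begin{equation}\label{signal}
\begin{aligned}
\sigma_j=0&\ \Rightarrow\ V^1(\tau_j)=0,\ V^2(\tau_j)=1,\\
\sigma_j=1&\ \Rightarrow\ V^2(\tau_j)\le1/8 .
\end{aligned}
\end{equation}
One index later, consider a tree state of depth $j-1$. The follower's advantage of $b=0$ over $b=1$ is
\[
\gamma\left(\tfrac12V^2(\tau_j)-\tfrac14+\tfrac18\Delta\right),
\]
where $\Delta\in[-1,1]$ is the difference between the follower's values at the two children. This is at least $\gamma/8$ if $\sigma_j=0$, and at most $-\gamma/16$ if $\sigma_j=1$. The follower therefore chooses $b=\sigma_j$.

A test state is consequently entered only when its value to the leader is zero. The leader's value at the root is thus $\mu V^1_{k+1}(i,\sigma)=(\tilde A_\sigma Y_k+\tilde f_\sigma)_i$. The last claim follows from Lemma~\ref{lift}.
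\end{proof}

\section{SELF-SYNCHRONIZING SWITCHING SYSTEMS}
\subsection{Construction of Hierarchical Words}
Fix a prime $p\ge5$. A \emph{letter} consists of a nonzero \emph{digit} in $\mathbb F_p$ and a \emph{bit}. Nonzero scalars act on letters by multiplying the digit and keeping the bit. A triple of letters is \emph{flat} if it has the form $(c,2c,3c)$.

A triple $(c_1,c_2,c_3)$ is \emph{in phase} $m\in\mathbb F_p$ if $c_j$ has digit $m-j$ for every $j\in\{1,2,3\}$ with $j\ne m$. The phase is unique when it exists, because each phase constrains at least two of the three positions. Define a letter $F(c_1,c_2,c_3)$ as follows.
\begin{itemize}
\item In phase $m\ne0$, its digit is $m$. Its bit is that of $c_2$ if $m=1$, and that of $c_1$ otherwise.
\item In all other cases, its bit is $0$. Its digit is $2$ if $c_1$ has digit $1$, and is $1$ otherwise.
\end{itemize}
Call a triple \emph{free} if its digits have the form $(d,2d,3d)$. Every flat triple is free.

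\begin{lemma}[Synchronization]\label{sync}
Let $(c_s)$ be a left-infinite word. Suppose that $c_s$ has the digit of $F(c_{s-1},c_{s-2},c_{s-3})$ whenever this triple is not free. Then every such triple is in phase, and the phase increases by one with $s$. Triples in a nonzero phase are not free.
\end{lemma}
\begin{proof}
We record only digits. If $(d,2d,3d)$ is in phase $m$, then $j(d+1)=m$ for two values of $j$, so $m=0$. Hence a triple in phase $m\ne0$ produces the digit $m$, and its successor is in phase $m+1$. A triple in phase $0$ has a successor in phase $1$, whatever letter is produced.

It remains to show that some phase is reached within five steps from any triple. The successor $(d',d,2d)$ of a free triple is not free, since $d=2d'$ and $2d=3d'$ imply $d'=0$. Now consider a nonfree triple with no phase. If it begins with $1$, its successor begins with $(2,1)$ and is in phase $3$. Otherwise, its successor begins with $1$. The only free triple beginning with $1$ is $(1,2,3)$. It is followed by a nonfree triple $(d,1,2)$. If this has no phase and $d\ne1$, the next triple is $(1,d,1)$, which is not free and begins with $1$. This exhausts the cases. Since the word is left-infinite, every triple is in phase.
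\end{proof}

For a left-infinite word $(w_t)$, the triple at time $t$ and \emph{scale} $i\ge1$ is $(w_{t-i},w_{t-2i},w_{t-3i})$. The \emph{reading} at $t$ is the nonflat triple of smallest scale, if there is one.

\begin{definition}
The word is \emph{$n$-regular} if there are residue classes $\mathbb Z=H_0\supset\cdots\supset H_n$, with $H_l$ a class modulo $p^l$, and bits $\beta_0,\ldots,\beta_{n-1}$ such that
\[
w_t=(m,\beta_l)\quad\text{for }t\in H_{l+1}+mp^l,
\]
whenever $l<n$ and $1\le m<p$. Such a time $t$ has \emph{level} $l$ and phase $m$.
\end{definition}

If the word is $n$-regular and $t\in H_n$, then
\begin{equation}\label{past}
w_{t-p^li'}=(-i',\beta_l)\qquad(l<n,\ p\nmid i').
\end{equation}
Hence every scale not divisible by $p^n$ is flat at $t$. The reading therefore skips all levels below $n$, whatever bits they hold.

\begin{proposition}\label{levels}
Let $w$ be $n$-regular. Suppose that $w_t$ has the digit of $F(\text{reading at }t)$ whenever the reading exists. Then there is a class $H_{n+1}\subset H_n$ modulo $p^{n+1}$ such that, for $t\in H_{n+1}+mp^n$ and $1\le m<p$, the reading has scale $p^n$ and phase $m$. At these times, $F$ copies the bit from the preceding time in $H_n\setminus H_{n+1}$.
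\end{proposition}
\begin{proof}
By~\eqref{past}, at $t\in H_n$ the triple of scale $p^n$ is the reading whenever it is not free. Apply Lemma~\ref{sync} to $(w_t)_{t\in H_n}$, and let $H_{n+1}$ be the class of times with phase $0$. The last claim is the definition of $F$.
\end{proof}

Call $w$ a \emph{counter} if $w_t=F(\text{reading at }t)$ whenever the reading exists. By induction, a counter is $n$-regular for every $n$. Every time has a finite level, except for at most one time in $\bigcap_nH_n$, which we call \emph{singular}.

\subsection{Realization by Contracting Subsystems}
Next, we obtain the reading and its level from discounted sums. Let $\chi(c)=1$ if $c$ has digit $3$, and $\chi(c)=0$ otherwise. Let $g(c)$ be $1$ for digit $4$, $-1$ for digit $2$, and $0$ otherwise. Take a rational $q$ with
\begin{equation}\label{q}
0<q\le\min\{\rho^3/4,\ 1/(2000p)\}.
\end{equation}
For $v=(v_1,v_2,\ldots)$, put $G_i(v)=\sum_{j<i}(i-j)g(v_j)$ and
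\begin{gather*}
X_c(v)=\sum_{i:\,v_i=c}q^i,\qquad L(v)=\sum_{i\ge1}i\chi(v_i)q^i,\\
M(v)=\sum_{i\ge1}G_i(v)\chi(v_i)q^i .
\end{gather*}
Let $\xi(v)$ collect these numbers. Prepending a letter $c$ gives
\begin{equation}\label{rec}
\begin{aligned}
X_{c'}(cv)&=q\left(\mathbf 1_{c=c'}+X_{c'}(v)\right),\\
L(cv)&=q\left(\chi(c)+(L+X_{(3,0)}+X_{(3,1)})(v)\right),\\
M(cv)&=q\left(M(v)+g(c)L(v)\right).
\end{aligned}
\end{equation}
For $j\in\{1,2,3\}$, define the dilated past
\[
u^{t,j}=(j^{-1}w_{t-ji})_{i\ge1}.
\]
The scale $i$ is flat at $t$ exactly when the three dilated pasts agree in position $i$.

A \emph{track} is the block of state variables
\[
x^{j,l}_t=\rho^{-l}\xi(u^{t+l,j}),\qquad 1\le j\le3,\quad 0\le l<j .
\]
These depend only on letters before time $t$. For $l<j-1$, we have $x^{j,l}_{t+1}=\rho x^{j,l+1}_t$. By~\eqref{rec}, $x^{j,j-1}_{t+1}$ is an affine function of $x^{j,0}_t$ determined by $w_t$, with row norms at most $4q\rho^{-2}\le\rho$. Hence, if $w_t$ is a fixed function of the mode $\sigma_t$, a track can be included in a test system of gain $\rho$. By uniqueness of bounded solutions, its variables have the stated values in every run.

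\begin{lemma}[Reading]\label{read}
There are finitely many polynomial tests, independent of $q$ and $\rho$, whose admissible outcomes determine the reading whenever it exists.
\end{lemma}
\begin{proof}
For $j=2,3$ and each letter $c$, let $E_{j,c}=X_c(u^{t,j})-X_c(u^{t,1})$. Use the tests $E_{j,c}$ and $8E_{j,c}^2-\|E\|_2^2$.

If the reading has scale $i$, then $q^{-i}E_{j,c}$ is within $2q$ of
\[
\mathbf 1\{u^{t,j}_i=c\}-\mathbf 1\{u^{t,1}_i=c\}.
\]
This array has fewer than $4p$ entries, of which two or four are nonzero. By~\eqref{q}, $q^{-2i}\|E\|_2^2\in[1.9,4.1]$. The quadratic tests thus identify the nonzero entries without ties, and the linear tests give the signs of those entries. An entry $-1$ identifies $u^{t,1}_i$. For $j=2,3$, the letter $u^{t,j}_i$ is identified by the entry $+1$ in row $j$, or equals $u^{t,1}_i$ if that row vanishes.
\end{proof}

Define the \emph{level estimate}
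\[
\nu=\frac p2\cdot\frac{M(u^{t,1})-M(u^{t,2})}{L(u^{t,1})-L(u^{t,2})}.
\]
It works because each lower level contributes equally to $G_{p^n}$, an effect familiar from sums of functions of the last nonzero digit~\cite{bcc}.

\begin{lemma}[Level estimate]\label{nu}
Let $w$ be $n$-regular and $t\in H_n$. Suppose that the triple of scale $p^n$ at $t$ has digits $(3,2,1)$. Then the denominator of $\nu$ is positive, and $|\nu-n|\le2^{-n}/10$.
\end{lemma}
\begin{proof}
Write $N=p^n$, $u=u^{t,1}$, and $v=u^{t,2}$. By~\eqref{past}, $u_i=v_i$ whenever $N\nmid i$. The digits of $u_N$ and $v_N$ are $3$ and $1$, and $g$ vanishes on both. Hence $G_i(u)=G_i(v)$ for $i\le2N$, and
\begin{align*}
L(u)-L(v)&=Nq^N+\eta_L,\\
M(u)-M(v)&=G_N(u)q^N+\eta_M,
\end{align*}
where $|\eta_L|,|\eta_M|\le\sum_{i\ge2N}i^2q^i\le8N^2q^{2N}$.

By~\eqref{past}, the indices $i<N$ with $g(u_i)\ne0$ form pairs
\[
p^l(ps+p-4),\qquad p^l(ps+p-2),
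\]
where $0\le l<n$ and $0\le s<p^{n-l-1}$. The values of $g$ on a pair are $1$ and $-1$, so it contributes $2p^l$ to $G_N(u)$. Summing gives $G_N(u)=2nN/p$. The denominator is at least $Nq^N/2$, and therefore
\[
|\nu-n|\le16(p/2+n)Nq^N\le16pN^2q^N .
\]
The claim follows from $2^nN^2\le8^N$ and~\eqref{q}.
\end{proof}

\subsection{Diophantine Certificates}
Take $J+1$ tracks, numbered $0,\ldots,J$, with distinct primes $p_0,\ldots,p_J>5$. On each track, let the mode determine the letter by decoding the reading as in Lemma~\ref{read} and applying $F$. Outcomes that cannot be decoded produce a fixed letter. In every run, all these words are counters. We call a time \emph{nonsingular} if it is singular for none of them.

Choose $n_*$ so large that, for both $\beta$ and every $n\ge n_*$,
\begin{equation}\label{lip}
|\Pi_\beta(\hat z)-\Pi_\beta(z)|<1/2
\end{equation}
whenever $z\in[0,n]^J$ and $\|\hat z-z\|_\infty\le2^{-n}$. This is possible because the gradient of $\Pi_\beta$ grows polynomially.

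A nonsingular time is a \emph{$\beta$-certificate for $e$} if every counter is in phase $4$ and the levels $n_0,\ldots,n_J$, with $z_i=n_i-n_0$, satisfy
\[
n_0\ge n_*,\quad z\in[0,n_0]^J,\quad z_1=e,\quad\Pi_\beta(z)=0 .
\]
Let $\nu_i$ be the level estimate of counter $i$, and put $\hat z_i=\nu_i-\nu_0$.

\begin{proposition}\label{cert}
There are finitely many polynomial tests, independent of $q$ and $\rho$, whose admissible outcomes decide at every nonsingular time whether it is a $\beta$-certificate for some $e$. If it is, then $|\hat z_1-e|\le1/5$.

If $e\notin W_\beta$, there is no $\beta$-certificate for $e$. If $e\in W_\beta$, then all times in some residue class, with modulus coprime to $5$, are $\beta$-certificates for $e$.
\end{proposition}
\begin{proof}
Lemma~\ref{read} decides whether all counters are in phase $4$, that is, whether all readings have digits $(3,2,1)$. If so, Lemma~\ref{nu} applies, and we check
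\[
\nu_0>n_*-\tfrac12,\quad-\tfrac12<\hat z_i<\nu_0+\tfrac12,\quad\Pi_\beta(\hat z)^2<\tfrac14 .
\]
Clearing the positive denominators makes these polynomial tests. The errors in the first two groups are at most $3/10$. They therefore decide $n_0\ge n_*$ and $z\in[0,n_0]^J$ without ties. When these conditions hold, $\|\hat z-z\|_\infty\le2^{-n_0}/5$. By~\eqref{lip}, the last test then decides without a tie whether the integer $\Pi_\beta(z)$ is zero.

A certificate implies $e\in W_\beta$ by~\eqref{dprm}. Conversely, given a solution $z$, choose $n_0\ge\max\{n_*,\|z\|_\infty\}$ and $n_i=n_0+z_i$. Counter $i$ has level $n_i$ and phase $4$ on a residue class modulo $p_i^{n_i+1}$. The Chinese remainder theorem completes the proof.
\end{proof}

\section{NONCOMPUTABILITY AND FINITE-TIME ANALYSIS OF STACKELBERG Q-VALUE ITERATION}
In each construction below, the number $h$ of tests does not depend on $q$ or $\rho$. We first choose a rational $\rho>0$ satisfying~\eqref{gain}, and then $q$ satisfying~\eqref{q} for all primes used.

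\subsection{Noncomputable Limit Points}
\begin{theorem}\label{main}
For every rational $\gamma\in(0,1)$, there is a finite rational turn-based game with discount factor $\gamma$ and two actions per player that has the following properties.
\begin{enumerate}
\item Deterministic Markov equilibria exist. None is computable, and none has a computable Q-function.
\item For every real initialization and every tie-breaking, Stackelberg Q-value iteration has infinitely many limit points, all of them noncomputable.
\item An oracle computes an equilibrium if and only if it computes a separator.
\end{enumerate}
\end{theorem}
\begin{proof}
Add to the $J+1$ counters a \emph{memory track} with prime $5$ and level estimate $\nu$. Its letter is $F(\text{reading})$, except that its bit is overwritten by $\beta$ when the mode reports all of the following:
\begin{itemize}
\item the memory reading has digits $(3,2,1)$;
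\item the time is a $\beta$-certificate;
\item $(\nu-\hat z_1)^2<1/4$, with denominators cleared.
\end{itemize}
If both values of $\beta$ are reported, use $0$. Consider the game of Proposition~\ref{embed} for this test system.

Take any run. The counters have at most $J+1$ singular times in total. Restrict the run to a left half-line that contains none of them. We prove by induction that the memory word is $n$-regular for every $n$, and that its bits $(\beta_n)$ form a separator.

Suppose that the word is $n$-regular, which is vacuous for $n=0$. Overwriting does not affect digits, so Proposition~\ref{levels} gives a class $H_{n+1}$. Consider $t\in H_n\setminus H_{n+1}$. By Lemma~\ref{nu} and Proposition~\ref{cert}, the bit at $t$ is overwritten by $\beta$ exactly when the memory reading is in phase $4$ and $t$ is a $\beta$-certificate for $n$. Otherwise, it is copied from the preceding time in $H_n\setminus H_{n+1}$.

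If $n\notin W_0\cup W_1$, no overwriting occurs at these times, so their bit is constant. Now let $n\in W_\beta$. Only $\beta$ can be written. The times in $H_n$ of phase $4$ form a class modulo $5^{n+1}$. By Proposition~\ref{cert} and the Chinese remainder theorem, $\beta$ is written at arbitrarily early times. The bit is therefore constantly $\beta$. In both cases the word is $(n+1)$-regular, which completes the induction.

Now take an equilibrium, which exists by Lemma~\ref{limit}. By Proposition~\ref{embed}, the entries of $\bar Q^1_0$ include the numbers $X_c(u^{0,1})$ of the memory track in some run. Since $q<1/4$, the memory word can be recovered letter by letter from approximations to these numbers. Discard the finitely many letters outside the half-line used above. Given $H_n$, the phase of one triple of scale $5^n$ determines $H_{n+1}$, and one further letter gives $\beta_n$. The choice of entries and of the half-line is finite information. Thus $\bar Q_0$ computes a separator. A policy computes its own Q-function by truncation. This proves 1) and the ``only if'' part of 3).

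By Lemma~\ref{limit}, every limit point of the iteration is noncomputable. If an orbit had finitely many limit points, the equilibrium in that lemma would repeat a pair $(\bar Q_k,\bar\pi_k)$. Repeating the intervening block would give a periodic, hence computable, equilibrium. This proves 2).

Finally, a violation of a greedy inequality is strict. By discounting, it can be certified from finitely many decision rules. After a binary coding of the rules, the equilibria are thus the infinite paths of an infinite computable binary tree. Every separator computes a path through every such tree; this is a standard characterization of the PA degrees~\cite{js}. This proves 3).
\end{proof}

By~\cite{hn}, the same game has a randomized stationary equilibrium with rational probabilities. Randomization therefore makes the difference between a finitely described Markov equilibrium and no computable one.

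\subsection{Finite-Time Error Bound}
We next amplify a single test into a large difference of Q-values. Fix rational $\epsilon\in(0,2]$ and $\theta\in(0,1)$. Choose a rational $\kappa\in(0,\epsilon/2)$ and an integer $R$ such that
\[
\Gamma:=(\epsilon-\kappa)\sum_{n=1}^R\gamma^n(1-\kappa)^{n-1}>\frac{\theta\gamma\epsilon}{1-\gamma}.
\]
Take a game from Proposition~\ref{embed} with a distinguished test state $\tau$. Multiply its rewards by $\kappa$, and add \emph{readout states} $o_0,\ldots,o_R$.

The state $o_0$ leads to $o_1$. At $o_n$, $n\ge1$, the follower chooses $b$ and the leader receives $(\epsilon-\kappa)(b-\frac12)$. Play moves to $o_{n+1}$ with probability $1-\kappa$, where $o_{R+1}$ is the sink. If $b=0$, it moves to $\tau$ with probability $\kappa$ and duration $R+1-n$. If $b=1$, the follower receives $\kappa^2\gamma^{R+1-n}/2$.

\begin{lemma}[Readout]\label{out}
Consider an equilibrium, or an orbit started in $\kappa{\cal D}$ with zero values at the added states. The inequalities of Assumption~\ref{eps} hold at every index. If the leader plays $a$ at $\tau$ at a noninitial index $k$, then
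\[
Q^1_{k+R+1}(o_0,\cdot,\cdot)=(a-\tfrac12)\Gamma
\]
whenever this index belongs to the orbit.
\end{lemma}
\begin{proof}
The original states never lead to the added ones. At original and intermediate states, all Q-values therefore lie in $[-\kappa,\kappa]$. At $o_n$, the leader's action is irrelevant, and changing $b$ changes $Q^1$ by at most $\epsilon-\kappa+\kappa^2\le\epsilon$. This proves the first claim.

At index $k+R+1-n$, the follower's advantage of $b=0$ at $o_n$ is $\kappa\gamma^{R+1-n}(V^2_k(\tau)-\kappa/2)$. By~\eqref{signal}, the follower chooses $b=a$, and $\tau$ is entered only when $V^1_k(\tau)=0$. Summing the leader's rewards gives the formula.
\end{proof}

Call a game \emph{globally convergent} if all its equilibria have the same Q-function $Q_*$. Since tails of equilibria are equilibria, $Q_*$ then belongs to a stationary equilibrium. By Lemma~\ref{limit}, the iteration converges to $Q_*$ from every initialization.

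\begin{theorem}\label{finite}
Fix rational $\gamma,\theta\in(0,1)$ and $\epsilon\in(0,2]$.
\begin{enumerate}
\item Under Assumption~\ref{eps}, for $i=1,2$ and $k\ge0$,
\[
\|Q^i_k-Q^i_*\|_\infty\le\gamma^k\|Q^i_0-Q^i_*\|_\infty+\frac{\gamma\epsilon}{1-\gamma}.
\]
\item No total computable function $K$ on rational games ${\cal G}$ with discount factor $\gamma$ guarantees
\[
\|Q^1_k-Q^1_*\|_\infty\le\frac{\theta\gamma\epsilon}{1-\gamma}\quad\text{for all }k\ge K({\cal G})
\]
whenever ${\cal G}$ is globally convergent, $\|Q_0\|_\infty\le1$, and Assumption~\ref{eps} holds.
\item It is undecidable whether the iteration converges from every initialization in a given rational game with discount factor $\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1) is a small sharpening of the comparison argument in~\cite{jl}. Greediness and Assumption~\ref{eps} give
\begin{align*}
0&\le V^1_k(s)-\max_a\min_bQ^1_k(s,a,b)\le\epsilon,\\
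0&\le V^2_k(s)-\min_a\max_bQ^2_k(s,a,b)\le\epsilon,
\end{align*}
and likewise for $Q_*$. Both security values are nonexpansive in the sup-norm. Hence $\|Q^i_{k+1}-Q^i_*\|_\infty\le\gamma\|Q^i_k-Q^i_*\|_\infty+\gamma\epsilon$, and 1) follows.

For 2) and 3), we construct a game ${\cal G}_e$ effectively from $e$. Take the $J+1$ counters, their certificate tests, and the test $(\hat z_1-e)^2<1/4$ with denominators cleared. Add a state variable $\rho\lambda$. Replace every test $T$ by $(1-\lambda)T+\lambda$, and add the distinguished test $2\lambda-1$. Set $\lambda_{t+1}=1$ if the distinguished bit is $1$ or the mode reports a $0$-certificate for $e$. Otherwise, set $\lambda_{t+1}=0$. Let ${\cal G}_e$ be the resulting game with readout states.

Suppose that $e\in W_0$. In a run, $\lambda_t\in\{0,1\}$, and the value $1$ persists. If $\lambda_t=0$, then $\lambda$ vanishes at all earlier times, so the tracks are counters there. Proposition~\ref{cert} gives an earlier certificate, a contradiction. Hence $\lambda_t=1$ throughout every run, and all tests are strictly positive. In every equilibrium, both players therefore choose $1$ at all states that they control. Thus ${\cal G}_e$ is globally convergent, and $Q^1_*(o_0,\cdot,\cdot)=\Gamma/2$.

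We now specify a slow orbit. On the track with prime $p$, consider the two-sided word
\begin{equation}\label{ideal}
w_{p^nt'}=(t'\bmod p,\,0)\quad(p\nmid t'),\qquad w_0=(1,0).
\end{equation}
It is $n$-regular for all $n$, with $H_n=p^n\mathbb Z$. At $t=p^nt'$, its reading has scale $p^n$ and phase $t'\bmod p$. It therefore obeys $F$ at all $t\ne0$.

Let $x_1$ be the state determined by the letters at times $t\le0$, with $\lambda_1=0$. Set $Q^1_0=\kappa y_i(x_1)$ at each root $(i,\emptyset)$, and set all other entries of $Q_0$ to zero. By Proposition~\ref{embed}, the indices $(t-1)(h+1)$ carry a trajectory $x_t$ of the test system. Under any tie-breaking, it follows~\eqref{ideal} with $\lambda_t=0$ up to the first $0$-certificate for $e$. At time $t\ge1$ all levels are at most $t$. A certificate at that time thus requires a solution in~\eqref{dprm} with $\|z\|_\infty\le t$.

Suppose that $K$ exists, and let $e\in W_0$. If there were no solution with $\|z\|_\infty\le K({\cal G}_e)$, the leader would play $0$ at the distinguished test at some index exceeding $K({\cal G}_e)$. By Lemma~\ref{out}, Assumption~\ref{eps} holds and the error at a later index is at least $\Gamma$. This contradicts the guarantee. A search through $\|z\|_\infty\le K({\cal G}_e)$ would therefore decide $W_0$, which proves 2).

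If $e\notin W_0$, the trajectory follows~\eqref{ideal} forever. On any track, $X_{(1,0)}(u^{t,1})$ is then at least $q$ infinitely often and at most $2q^2$ infinitely often. The orbit does not converge. Thus convergence from every initialization in ${\cal G}_e$ is equivalent to $e\in W_0$, which proves 3).
\end{proof}

In part 2), the true error tends to zero. Nevertheless, a bound of the form $C\gamma^k+\theta\gamma\epsilon/(1-\gamma)$ cannot hold with $C$ a total computable function of the game.

\subsection{Approximation by Arbitrary Algorithms}
The estimate $\hat Q=r$ ignores the future and is within $\gamma/(1-\gamma)$ of the Q-function of every policy. The last result shows that this guarantee is optimal.

\begin{theorem}\label{approx}
Fix rational $\gamma,\theta\in(0,1)$. No algorithm, regardless of running time, maps every rational turn-based game with discount factor $\gamma$ to a rational vector within $\theta\gamma/(1-\gamma)$, in sup-norm, of the Q-function of some deterministic Markov equilibrium.
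\end{theorem}
\begin{proof}
Given $e$, take the counters and the tests that recognize certificates for $e$. Add an integer $\lambda$ with $|\lambda|\le J+2$, stored as $\rho\lambda/(J+2)$ and read by tests at half-integer thresholds. Increase $\lambda$ by one when only a $1$-certificate for $e$ is reported. Decrease it by one when only a $0$-certificate for $e$ is reported. Otherwise keep it, and always truncate to the allowed range. The next value is thus a function of the mode, taken to be $0$ if the threshold bits are inconsistent. Distinguish the test $\lambda-\frac12$, and add readout states with $\epsilon=2$.

Let $e\in W_1$. In any run, $1$-certificates for $e$ occur at arbitrarily early times, so $\lambda=J+2$ at all sufficiently early times. It can decrease only at singular times, of which there are at most $J+1$. Hence $\lambda\ge1$ throughout. By Lemma~\ref{out}, every equilibrium has $\bar Q^1_0(o_0,\cdot,\cdot)=\Gamma/2$. Symmetrically, this value is $-\Gamma/2$ if $e\in W_0$. Since $\Gamma/2>\theta\gamma/(1-\gamma)$, the sign of the algorithm's estimate would give a computable separator.
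\end{proof}

\section{ILLUSTRATIVE EXAMPLE}
The full games are too large to simulate, but one track can be followed by hand. For $p=5$, the digits of~\eqref{ideal} at times $1,\ldots,25$ are
\[
1234\mathbf 1\ \ 1234\mathbf 2\ \ 1234\mathbf 3\ \ 1234\mathbf 4\ \ 1234\mathbf 1 .
\]
The bold positions form $H_1$ and follow the same rule five times more slowly.

At $t=20$, the scales $1,2,3,4$ give the digits $(4,3,2)$, $(3,1,4)$, $(2,4,1)$, and $(1,2,3)$. All four triples are flat, so the terms of order $q,\ldots,q^4$ cancel in every $E_{j,c}$. Scale $5$ gives $(3,2,1)$, which is in phase $4$, and the rule writes the digit $4$. Moreover, $G_5=4-2=2$. The level estimate is therefore
\[
\nu=\frac52\cdot\frac{2q^5+O(q^{10})}{5q^5+O(q^{10})}=1+O(q^5),
\]
which recovers the level of $t=20$.

\section{CONCLUSIONS}
We constructed a finite discounted game with rational data in which all deterministic Markov equilibria, and all limit points of Stackelberg Q-value iteration, are noncomputable. Fixed points and limit cycles therefore do not exhaust the behavior of the iteration. The same construction shows that $\gamma\epsilon/(1-\gamma)$ is the exact limit of computable finite-time bounds under the $\epsilon$-relaxed condition.

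The results concern distance to exact equilibria in deterministic Markov policies. They do not prevent backward induction from finding policies with small regret at the initial stage, and they do not cover randomized or history-dependent policies. The games also rely on exact cancellations, so we make no claim about typical instances. It remains open how few states suffice, and whether the same phenomenon occurs with deterministic transitions.

\end{document}
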